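# Robust and Bayesian Decision-Making without Rectangularity: an Information-Budget Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

We study planning in a Markov decision process (MDP) whose transition model ranges over an arbitrary, non-rectangular family. Chow, Tamar, Mannor and Pavone proposed to limit modeling errors by a budget $\eta$ on their product along a trajectory, and argued that such a budget restores tractability. We determine how much it restores. Our first result is a sampling theorem. At any fixed budget and accuracy, a prior over Markov models can be replaced by $(\log n)^{O(\log\eta)}$ sampled models, simultaneously for all history-dependent policies, where $n$ is the size of the MDP. The proof needs only that a trajectory reveals $O(\log\eta)$ nats about the model. Our second result is an approximation scheme, running in time $\exp((\log n)^{O(\log\eta)})$, for Bayesian planning with a sampled prior and for robust and robust-CVaR planning over a list of models. Finally, we show that both exponents are $\Theta(\log\eta)$: unconditionally for the number of samples, and under the Exponential Time Hypothesis for the running time.

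## 1 Introduction

The transition probabilities of an MDP are seldom known exactly. A decision maker may respond by minimizing the worst-case cost over a family of models, or the average cost under a prior. These problems are manageable when the uncertainty is *rectangular*, that is, independent across states and stages. Errors with a common cause, however, are coupled. Each transition is then evidence about later ones, good policies depend on the history, and planning is PSPACE-hard [10].

Chow et al. [1] suggested a remedy. They perturb the nominal transition probabilities multiplicatively and require the product of the perturbations along each trajectory to be at most $\eta$. They identified the resulting worst-case cost with the conditional value-at-risk (CVaR) at level $1/\eta$, and inferred that this non-rectangular problem is tractable. The identification needs perturbations that depend on the whole history (Section 2.4), and it does not address any particular family of plausible models. The question behind the proposal therefore remains: *does a trajectory budget, with no other structure, make planning under model uncertainty tractable?* We show that the complexity is quasi-polynomial and, under a standard hypothesis, no better.

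*Literature review*: Rectangular robust MDPs are solved by dynamic programming [2, 3, 4]. Positive results beyond rectangularity use special geometry, such as factor models [5] or norm balls [6], and dynamic programming cannot be extended in general [7]. Mannor et al. [8] introduced a budget on the *number* of deviations; hardness results for that model appear in [9]. For a list of models and history-dependent policies, the known general algorithms take exponential time [10, 11]. Exact optimization over Markov policies is NP-hard already for two models [12]. Golowich et al. [13] plan in quasi-polynomial time in partially observed MDPs whose observations are sufficiently informative. Our assumption instead bounds information from above.

The closest statistical result is due to Tamar et al. [14]. They show that a policy trained on sampled models may need exponentially many samples. Under bounded likelihood ratios between models, they give a bound polynomial in the horizon and the number of actions. Rimon et al. [15] assume a low-dimensional prior. For a *single* policy, approximating a mixture by a sample is the channel resolvability problem [16]. The difficulty here is uniformity over policies.

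The Bellman equation of [1] is now known not to optimize CVaR [17, 18]. We do not use it.

*Contributions*: First, we prove that polylogarithmically many sampled models represent any prior, provided a trajectory carries bounded information about the model. This improves the dependence on problem size in [14] from polynomial to polylogarithmic, under a weaker assumption. Second, we derive quasi-polynomial approximation schemes. To our knowledge, they are the first that restrict neither the number of models nor the dimension or shape of the family. Third, we prove lower bounds showing that the power of $\log n$ must grow linearly with the information.

*Organization*: Section 2 states the problems and explains why CVaR does not solve them. Section 3 gives the sampling theorem, Section 4 the algorithms, and Section 5 the lower bounds. Section 6 concludes. All proofs are in the appendix.

## 2 Preliminaries, Problem Formulation, and Motivation

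### 2.1 Markov Decision Processes

Fix finite state and action spaces $\mathcal X,\mathcal A$, an initial state, and a horizon $T$. A *model* is a family of transition kernels $Q=(Q_t(x'|x,a))_{t<T}$. Policies may be randomized and history-dependent; each is equivalent to a mixture of the finitely many deterministic ones. We write $Q^\pi$ for the law of the trajectory $H=(x_0,a_0,\dots,x_T)$. For a prior $\mu$ over models, $Q_\mu^\pi=\int Q^\pi\,d\mu(Q)$.

The total cost is $Z=\sum_t C_t(x_t,a_t)$, with $C_t\in[0,1]$. We normalize so that $Z\le1$ almost surely in every model considered. Discounted problems are covered by rescaling and truncation. Let $J(\pi,Q)$ and $J(\pi,\mu)$ be the means of $Z$ under $Q^\pi$ and $Q^\pi_\mu$.

Throughout, $n\ge3$ is an upper bound on $T|\mathcal X|^2|\mathcal A|$. In statements about running time it also bounds the length of the input and of each sampled model.

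### 2.2 Budgets and Information

Following [1], a model $Q$ is *within budget* $\eta$ of a nominal model $P$ if $Q_t(x'|x,a)=P_t(x'|x,a)\,\delta_t(x'|x,a)$ and

$$\prod_{t<T}\delta_t(x_{t+1}|x_t,a_t)\le\eta\quad\text{on every trajectory.}\tag{1}$$

Let $\Delta_\eta$ be the set of these models. Our upper bounds need only the following weaker property of a family $\mathcal U$ of models.

**Assumption 1.** There is $K\ge1$ such that, for every policy and every finitely supported prior on $\mathcal U$, the mutual information between the model and the trajectory is at most $K$ nats.

This information is at most $\sup_{Q\in\mathcal U}\mathrm{KL}(Q^\pi\|P^\pi)$, for any $P$. Hence every subset of $\Delta_\eta$ satisfies Assumption 1 with $K=\max(1,\log\eta)$. So does every subset of a trajectory KL ball of radius $K$, for example any family whose rows are all within KL divergence $K/T$ of the nominal rows.

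### 2.3 Problem Formulation

We consider the Bayesian and robust problems

$$V(\mu)=\min_\pi J(\pi,\mu),\qquad V(\mathcal U)=\min_\pi\sup_{Q\in\mathcal U}J(\pi,Q).\tag{2}$$

To treat cost variability and model uncertainty together, we also consider, for finite $\mathcal U$,

$$\min_\pi\ \max_{\mu\text{ on }\mathcal U}\ \mathrm{CVaR}_\alpha(Z;Q^\pi_\mu).\tag{3}$$

Here $\mathrm{CVaR}_\alpha(Z)=\min_z\{z+\alpha^{-1}\mathbb E(Z-z)^+\}$ [20]. Problem (3) is the CVaR MDP of [1] when $\mathcal U=\{P\}$, and the robust problem when $\alpha=1$.

### 2.4 Motivation: Risk Does Not Determine Robustness

Proposition 1 of [1] equates the worst case over $\Delta_\eta$ with the nominal $\mathrm{CVaR}_{1/\eta}$. For Markov perturbations, CVaR is only an upper bound.

To see this, toss a fair coin, pass through a common state, and toss another. Let $Z$ be the fraction of heads and $\eta=4/3$. The only law with density at most $4/3$ that attains $\mathrm{CVaR}_{3/4}$ is uniform on the three outcomes containing a head. In every Markov model the coins are independent, so by compactness the worst case over $\Delta_{4/3}$ is strictly smaller.

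The two quantities also differ computationally. At a fixed horizon CVaR can be computed in polynomial time by listing trajectories, but the following holds.

**Proposition 1 (Hardness of the Full Budget Set).** There are constants $T$ and $\epsilon>0$ such that approximating $V(\Delta_2)$ within $\epsilon$ is NP-hard at horizon $T$, even with a single action.

Thus, for an implicitly described family, merely finding a bad model can be hard. To isolate the difficulty of *control*, our algorithms receive the family as a list, as in [10], or the prior as a sampler, as in [14].

## 3 A Sampling Theorem for Markov Models

For a sufficiently large universal constant $c$, define

$$m^*(K,\epsilon,n)=\Big\lceil\big(e^{cK^2/\epsilon^3}\log n\big)^{cK/\epsilon^2}\Big\rceil .$$

**Theorem 2 (Uniform Sampling of Models).** Let $\mathcal U$ satisfy Assumption 1, let $\mu$ be any prior on $\mathcal U$, and let $0<\epsilon\le1/2$. Let $\mu_m$ be the empirical distribution of $m\ge m^*(K,\epsilon,n)$ independent samples from $\mu$. Then

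$$\mathbb E\,\max_\pi\ \big\|Q^\pi_{\mu_m}-Q^\pi_\mu\big\|_{\mathrm{TV}}\le\epsilon .$$

For time-homogeneous models it suffices that $n\ge\max(3,|\mathcal X|^2|\mathcal A|)$, so the horizon does not enter.

For comparison, under (1) a union bound over trajectories gives $m=O(\eta^2\epsilon^{-2}T\log n)$. Since planning will cost time exponential in $m$, that bound is no better than enumerating histories.

**Corollary 3 (Few Models Determine the Robust Value).** Every family $\mathcal U$ satisfying Assumption 1, finite or not, has a subfamily $\mathcal U'$ of at most $m^*(K,\epsilon,n)$ models with $V(\mathcal U')\ge V(\mathcal U)-2\epsilon$.

We outline the proof of Theorem 2. Give the sampled models random signs. By symmetrization, it suffices to show that no policy can guess the sign of the model it is running in.

We reveal the transitions gradually, so that the posterior becomes a continuous martingale, as in stochastic localization [21]. We sample its directions of motion at $k+1$ geometrically increasing rates, in the spirit of length-squared sampling [22]. This produces nested subspaces. The total information is at most $K$, so some gap between consecutive subspaces carries at most $K/k$ of it. The same pigeonhole step drives strong regularity lemmas [23].

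Discarding that gap splits the posterior into two factors. One takes few values after rounding, because Markov models allow only $n$ one-parameter families of directions. The other is martingale noise, spread over too many directions to correlate with those values.

## 4 Planning with Sampled Models

For a few models we use the vector-valued dynamic program of [24], with the usual grid pruning (compare [25]).

**Lemma 4 (Planning for $m$ Models).** Given $Q_1,\dots,Q_m$, one can construct in time $(n/\epsilon)^{O(m)}$ a set $\Pi'$ of deterministic policies, each using $O(m\log(n/\epsilon))$ bits of memory, with the following property. For every deterministic $\pi$, some $\pi'\in\Pi'$ satisfies $|J(\pi,Q_i)-J(\pi',Q_i)|\le\epsilon$ for all $i$.

> **Algorithm 1: Robust Planning under an Information Budget**
>
> 1. **Given:** a list $\mathcal U$, the bound $K$, and an accuracy $\epsilon$. Set $m=m^*(K,\epsilon/3,n)$.
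> 2. Apply Lemma 4, with accuracy $\epsilon/3$, to every $m$-tuple from $\mathcal U$. Let $\Pi_0$ be the union of the resulting sets.
> 3. Solve the matrix game $(J(\pi,Q))_{\pi\in\Pi_0,\,Q\in\mathcal U}$. Return its value and the minimizer's mixed strategy.

**Theorem 5 (Approximation Schemes).** Fix $K$ and $\epsilon$, and let $\mathcal U$ satisfy Assumption 1.

1. From $(\log n)^{O(K/\epsilon^2)}$ samples of a prior $\mu$ on $\mathcal U$, one can compute in time $\exp((\log n)^{O(K/\epsilon^2)})$ a policy $\hat\pi$ with $\mathbb E J(\hat\pi,\mu)\le V(\mu)+\epsilon$.
2. If $\mathcal U$ is given as a list, Algorithm 1 returns an $\epsilon$-optimal robust policy in deterministic time $\exp((\log n)^{O(K/\epsilon^2)})$.
3. For a list and fixed $\alpha\in(0,1]$, problem (3) can be solved within $\epsilon$ in time $\exp((\log n)^{O(K/(\alpha\epsilon)^2)})$.

The guarantees are relative to all history-dependent policies, although the returned policies use only polylogarithmically many bits of memory.

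## 5 Lower Bounds

One might expect the budget to affect only a constant factor in the sample size. In fact it determines the power of $\log n$, already under condition (1).

**Theorem 6 (The Exponent Is Necessary).**

1. Let $\eta\ge4$ and $k=\lfloor\log_2\eta\rfloor-1$. There is $c_\eta>0$ such that, for arbitrarily large $n$, every procedure that sees at most $c_\eta(\log n)^k$ sampled models has $\mathbb EJ(\hat\pi,\mu)\ge V(\mu)+3/8$ for some prior $\mu$ on $\Delta_\eta$.
2. Assume the Exponential Time Hypothesis. There are $c_1,\eta_0>0$ such that, for each fixed $\eta\ge\eta_0$, no deterministic algorithm approximates $V(\mathcal U)$ within $1/4$ for lists $\mathcal U\subset\Delta_\eta$ in time $\exp((\log n)^{c_1\log\eta})$. The same holds for $V(\mu)$ with $\mu$ uniform on the list.

So for each fixed accuracy $\epsilon\le1/4$, the sample complexity is $(\log n)^{\Theta(\log\eta)}$ and the time complexity is $\exp((\log n)^{\Theta(\log\eta)})$.

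The construction relays one bit up a tree of depth $k$ and arity about $\log n$, at a price of one bit of budget per level. It resembles recursive private information retrieval [26]. In these instances the nominal cost is a fair coin under every policy. Hence no risk measure of the nominal cost can separate good policies from bad ones.

**Remark.** The Markov property is essential in Theorems 2 and 5. A model with constantly many hidden bits could store the relayed bits privately. The same proof would then give $\Omega(T)$ samples and NP-hardness at $\eta=2$.

## 6 Conclusion

A trajectory budget alone makes planning over an arbitrary list or sampled prior of Markov models approximable in quasi-polynomial time. The reason is that it limits what a trajectory can reveal, and the exponent is proportional to that information.

The constants in $m^*$ are large, so Algorithm 1 is a complexity result rather than a practical method. We have not shown that the dependence on $\epsilon$ is optimal. It also remains open whether the list in Theorem 5 can be replaced by an oracle that finds a worst model for a given policy.

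## A Proofs of Theoretical Results

### A.1 Proof of Proposition 1

The laws in $\Delta_2$ are exactly those with nominal density $2\prod_t\kappa_t(x_t,x_{t+1})$, where $0\le\kappa_t\le1$ and $\mathbb E\prod_t\kappa_t=1/2$. Indeed, such a density is at most $2$ and defines a Markov law. Conversely, let $y_t(x)\ge1$ be the largest product of perturbations along a possible path from $(t,x)$ to the end. Take $\kappa_t(x,x')=\delta_t(x'|x)y_{t+1}(x')/y_t(x)$, and absorb $y_0(x_0)/2$ into $\kappa_0$.

We allow signed costs, since at a fixed horizon an affine change restores the normalization. Let the chain enter a cost-free branch or a gadget, with probability $1/2$ each. Any $\kappa$ on the gadget can be completed on the cost-free branch to total mass $1/2$. Therefore

$$V(\Delta_2)=\max_\kappa\ \mathbb E_{\rm gadget}\Big[Z\prod_t\kappa_t\Big].$$

By multilinearity we may take $\kappa\in\{0,1\}$, so the adversary keeps or deletes transitions.

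Let $G$ be an acyclic digraph with $N$ vertices, bounded depth, and degrees at most a constant $d$. Put $\lambda=1/(10d)$ and $F=2+2/\lambda$. The gadget enters $G$ at a uniform vertex, at cost $F$. At each vertex it does one of the following:

- it exits at no cost, with probability $1/2$;
- it follows an outgoing arc at cost $1-F$, with probability $\lambda$ per arc;
- it stops at cost $-2F$, with the remaining probability.

Private deterministic delay states make each vertex occur at a single time.

Paths that end in the third way have negative cost, so those transitions are deleted. Any other path with $\ell$ arcs has probability $\lambda^\ell/(2N)$. Its cost is $F$ if $\ell=0$, is $1$ if $\ell=1$, and lies in $[-\ell F,\,2-F]$ if $\ell\ge2$.

Measure changes in units of $1/(2N)$. If the entry or exit of a vertex is deleted, restoring both gains at least $F-2F\sum_{\ell\ge2}\ell\,10^{-\ell}>0$. So an optimum keeps all entries and exits. If it kept two consecutive arcs, deleting one would gain at least $\lambda^2(F-2)-\lambda>0$. Hence

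$$V(\Delta_2)=F/2+\lambda\,\mathrm{dicut}(G)/(2N),$$

where $\mathrm{dicut}(G)$ is the largest number of arcs of which no two are consecutive. This is the size of a maximum directed cut.

For some constant $\epsilon'>0$, Max-Cut in bounded-degree graphs is NP-hard to approximate within $\epsilon'|E|$ [27, 28]. Orient such a graph along a proper coloring with boundedly many colors. Replace each edge $u\to v$ by two parallel arcs, an arc from a new source to $u$, and an arc from $v$ to a new sink. If $x_u,x_v\in\{0,1\}$ indicate the tail side of the cut, these arcs contribute

$$2x_u(1-x_v)+(1-x_u)+x_v=1+\mathbf 1\{x_u\ne x_v\}.$$

Thus $\mathrm{dicut}(G)=|E|+\mathrm{maxcut}$ and $N=O(|E|)$, which proves the claim. ∎

### A.2 Two Intermediate Results

Vectors in $\mathbb R^m$ are multiplied, divided and compared coordinatewise. We use the normalized inner product $\langle a,b\rangle=\frac1m\sum_ia_ib_i$ and its norm. The operator $x\otimes x$ maps $a$ to $\langle a,x\rangle x$.

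**Lemma 7.** Let $B$ be a real Brownian motion. Let $x$ be a bounded predictable $\mathbb R^m$-valued process that vanishes after an integrable stopping time. Put $X=\int x\,dB$ and $\Gamma=\int x\otimes x\,dt$. For any finite set $\mathcal W$ of vectors of norm at most $\rho$,

$$\mathbb E\max_{w\in\mathcal W}|\langle w,X\rangle|\le2\rho\,\big(\log(2|\mathcal W|)\cdot\mathbb E\operatorname{tr}\Gamma^2\big)^{1/4}.$$

*Proof.* Let $\Gamma_t=\int_0^tx\otimes x\,ds$ and $\lambda>0$. Split $x=x'+x''$, where $x'=\lambda(\Gamma_t+\lambda)^{-1}x$ and $x''=\Gamma_t(\Gamma_t+\lambda)^{-1}x$.

Since $x'\otimes x'=-\lambda^2\frac d{dt}(\Gamma_t+\lambda)^{-1}$, we have $\int x'\otimes x'\,dt\preceq\lambda\,\mathrm{Id}$. Each martingale $\langle w,\int x'dB\rangle$ thus has quadratic variation at most $\lambda\rho^2$. By the subgaussian maximal inequality, this part contributes at most $\rho\sqrt{2\lambda\log(2|\mathcal W|)}$.

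Next, $\|x''\|^2\le\langle x,\Gamma_tx\rangle/(4\lambda)$ and $\int\langle x,\Gamma_tx\rangle\,dt=\frac12\operatorname{tr}\Gamma^2$. By Itô's isometry, the second part contributes at most $\rho\sqrt{\mathbb E\operatorname{tr}\Gamma^2/(8\lambda)}$. Optimize over $\lambda$. ∎

**Lemma 8 ([29, 30]).** A family of $s$ real polynomials of degree at most $b\ge1$ in $p$ variables realizes at most $(O(bs))^p$ sign vectors in $\{-,0,+\}^s$.

### A.3 Proof of Theorem 2

**Step 1: Symmetrization.** By convexity, deterministic policies suffice. Let $\sigma\in\{\pm1\}^m$ be uniform. Apply the symmetrization inequality to the functions $Q\mapsto\mathbb E_{Q^\pi}f$ with $|f|\le1$. It bounds the quantity in the theorem by the expectation, over the sample $Q_1,\dots,Q_m$, of

$$\mathbb E_\sigma\max_\pi\sum_H\Big|\frac1m\sum_i\sigma_iQ_i^\pi(H)\Big|.\tag{4}$$

Fix the sample. We use Assumption 1 only for the uniform prior on its indices. Both that information and (4) are continuous in the models. After doubling $K$, we may therefore assume that all transition probabilities are positive.

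Set

$$k=\lceil K/\epsilon^2\rceil,\qquad D=4K/\epsilon,\qquad M=e^{12kK/\epsilon},\qquad\Lambda=m^{1/k}.$$

Note that $M\ge\max(8K,\,k,\,1/\epsilon,\,e^D)$. We show that (4) is at most $23\epsilon$ whenever

$$\Lambda\ge M^{c'}\log n\tag{5}$$

for a large universal constant $c'\ge20$. Rescaling $\epsilon$ then gives the theorem.

**Step 2: A continuous posterior.** Fix a deterministic $\pi$ and run it in $Q_\theta$, with $\theta$ uniform on $\{1,\dots,m\}$. Reveal each transition through the questions "is the next state the $l$-th element of $\mathcal X$?", for $l=1,\dots,|\mathcal X|-1$, stopping at the first yes.

A question has a label $\nu$, consisting of the stage, the state, the action and $l$. The stage can be omitted for time-homogeneous models. There are at most $n$ labels. In model $i$ the answer is yes with probability $(1+\beta_i(\nu))/2$, where $|\beta_i(\nu)|<1$.

From now on $t$ is continuous time. Answer each question by running

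$$dY_t=h_\theta(\nu,Y_t)\,dt+dW_t,\qquad h_i(\nu,y)=\frac{\beta_i(\nu)}{1+\beta_i(\nu)y},$$

from $0$ until it hits $+1$ (yes) or $-1$ (no). Here $W$ is a Brownian motion independent of $\theta$. This diffusion is the Doob transform of Brownian motion by $1+\beta_\theta(\nu)y$. So the answer has the correct probability, and given the answer, the law of the path does not depend on $\theta$.

Run these diffusions consecutively, and let $\tau$ be the integrable finishing time. Write $h_t\in\mathbb R^m$ for the current vector $h(\nu,Y_t)$. Let $L_{t,i}/m$ be the posterior probability that $\theta=i$, given the paths observed up to $t$. Then $L_\tau/m$ is the posterior given $H$, and the sum over $H$ in (4) equals $\mathbb E|\langle\sigma,L_\tau\rangle|$.

Girsanov's theorem and Itô's formula give the usual filtering equation

$$dL_t=L_tu_t\,dB_t,\qquad u_t=h_t-\langle L_t,h_t\rangle\mathbf 1,\qquad dB_t=u_{t,\theta}\,dt+dW_t.$$

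The process $B$ is a Brownian motion in the observer's filtration. The process $u$ is bounded; we take it left-continuous and set it to zero after $\tau$. For any vector $X_t$ known to the observer at time $t$,

$$\mathbb EX_{t,\theta}=\mathbb E\langle L_t,X_t\rangle.\tag{6}$$

Put $e_t=\langle L_t,u_t^2\rangle$. Itô's formula for $\langle L_t,\log L_t\rangle$ yields

$$\mathbb E\int u_{t,\theta}^2\,dt=\mathbb E\int e_t\,dt=2I(\theta;H)\le2K.\tag{7}$$

**Step 3: Nested subspaces.** For $j=0,\dots,k$, place *marks of level $j$* on the time axis with intensity $\Lambda^je_t$, using independent Poisson clocks. Add the marks to the observer's filtration $\mathcal F_t$. They carry no further information about $\theta$, so Step 2 remains valid.

Let $V^j_t$ be the span of the vectors $u_s$ over marks $s<t$ of level at most $j$. These spaces increase in $j$ and in $t$. By (7),

$$\mathbb E\dim V_\tau^j\le4K\Lambda^j.\tag{8}$$

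We maintain a set $A_t$ of *active* indices, initially all of them, and the semi-inner product

$$(a,b)_t=\langle L_t\mathbf 1_{A_t},ab\rangle .$$

Let $v_t^j\in V_t^j$ be the projection of $u_t$ for this product. If it is not unique, take the one of least norm. Define $r^j,R^j,N^j$ by

$$r^j_t=\mathbf 1_{A_t}(u_t-v_t^j),\qquad dR^j=R^jr^j\,dB,\qquad dN^j=N^jv^j\,dB,\qquad R_0^j=N_0^j=\mathbf 1.$$

Index $i$ is removed permanently when $L_{t,i}$ leaves $(1/M,M)$ or some $R^j_{t,i}$ reaches $M$.

There are finitely many marks and removals, so these objects are defined by recursion over those times. The processes $r^j$ are bounded, and $0<R^j\le M$. The processes $v^j$ are bounded on each path. So each coordinate of $N^j$ is a positive local martingale, and $\mathbb EN^j_{\tau,i}\le1$.

**Step 4: The true index usually stays active.** The probability that $L_\theta$ ever reaches $1/M$ is at most $1/M$. This holds because the posterior probability of $i$ is $1/(mM)$ at the moment $L_i$ reaches that value. Also,

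$$\log L_{t,\theta}=\int_0^t u_\theta\,dW+\tfrac12\int_0^t u_\theta^2\,ds,\qquad\log R^j_{t,\theta}\le\int_0^t r^j_\theta\,dW+\tfrac12\int_0^t u_\theta^2\,ds.$$

Since $(r^j,r^j)_t\le e_t$, equations (6) and (7) give $\mathbb E\int(r_\theta^j)^2dt\le2K$. By Doob's inequality, each of these $k+2$ logarithms has expected supremum at most $2\sqrt{2K}+K\le4K$. Therefore

$$\mathbb P(\theta\notin A_\tau)\le\frac1M+\frac{4K(k+2)}{\log M}\le2\epsilon.\tag{9}$$

**Step 5: The residuals have no dominant direction.** Fix $j$ and let $S$ be either the constant $\mathbf 1$ or $R^j$. Put $x=Sr^j$ and $\Gamma=\int x\otimes x\,dt$. We claim that

$$\mathbb E\operatorname{tr}\Gamma^2\le2M^5\Lambda^{-j}.\tag{10}$$

Fix a time $s$ and a bounded $\mathcal F_s$-measurable vector $a$. For $t\ge s$, let $\Phi_t$ be the squared distance from $aS_t/L_t$ to $V_t^j$ in $(\cdot,\cdot)_t$. Expanding the square gives

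$$\Phi_t=\langle\mathbf 1_{A_t},a^2S_t^2/L_t\rangle-\max_{v\in V_t^j}\langle\mathbf 1_{A_t},\,2aS_tv-L_tv^2\rangle.$$

Let $G_t=\langle\mathbf 1_{A_s},a^2S_t^2/L_t\rangle$, with each coordinate frozen when it is removed. Then $G$ is continuous and $0\le\Phi\le G\le M^3\|a\|^2$.

Between marks and removals, $G-\Phi$ differs by a constant from the displayed maximum. That maximum is a smooth convex function of the martingale $(S,L)$, with bounded gradient on the active range. So $G-\Phi$ has nonnegative drift.

At marks and removals, $\Phi$ can only decrease. A mark of level $j$ enlarges the subspace by the orthogonal direction $r_t^j$. If $r^j_t\neq0$, it therefore decreases $\Phi$ by

$$\frac{(aS_t/L_t,\ r_t^j)_t^2}{(r_t^j,r_t^j)_t}\ \ge\ \frac{\langle a,x_t\rangle^2}{e_t}.$$

Since $G-\Phi$ stays in $[0,M^3\|a\|^2]$, the conditional expectation of the sum of its jumps is at most $M^3\|a\|^2$. Marks of level $j$ have intensity $\Lambda^je_t$, so

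$$\mathbb E\Big[\int_s^\infty\langle a,x_t\rangle^2dt\ \Big|\ \mathcal F_s\Big]\le M^3\Lambda^{-j}\|a\|^2.$$

Take $a=x_s$ and integrate over $s$:

$$\mathbb E\operatorname{tr}\Gamma^2=2\,\mathbb E\iint_{s<t}\langle x_s,x_t\rangle^2\,ds\,dt\le2M^3\Lambda^{-j}\,\mathbb E\int\|x_s\|^2ds.$$

For $S=R^j$ the last expectation is $\mathbb E\|R^j_\tau\|^2-1\le M^2$. For $S=\mathbf 1$ it is at most $M\,\mathbb E\int e_s\,ds\le M^2$. This proves (10).

**Step 6: Choice of a scale.** The differences $v^{j+1}_t-v_t^j$ are orthogonal for $(\cdot,\cdot)_t$, and their squared lengths sum to at most $e_t$. By (6) and (7), there is a deterministic $j<k$ for which $g=\mathbf 1_A(v^{j+1}-v^j)$ satisfies

$$\mathbb E\int g_\theta^2\,dt\le2K/k\le2\epsilon^2.\tag{11}$$

Fix this $j$ and abbreviate

$$V=V^j_\tau,\qquad v=v^j,\qquad N=N^j_\tau,\qquad r=r^{j+1},\qquad R=R_\tau^{j+1},\qquad L=L_\tau.$$

On active coordinates $u=v+g+r$. Substituting $dB=u_\theta\,dt+dW$ in the three stochastic exponentials gives, on $\{\theta\in A_\tau\}$,

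$$\log\frac{L_\theta}{N_\theta R_\theta}=\int g_\theta\,dW+\frac12\int g_\theta^2\,dt-\int v_\theta r_\theta\,dt.\tag{12}$$

To bound the last term, let $\chi_i$ be the sign of $\int v_ir_i\,dt$ for $i\in A_\tau$, and $0$ otherwise. Let $\Pi$ be the orthogonal projection onto $\chi V$, and let $\Gamma=\int r\otimes r\,dt$. We have $\|\chi v_t\|^2\le Me_t$ and $\operatorname{tr}(\Pi\Gamma)\le(\dim V\cdot\operatorname{tr}\Gamma^2)^{1/2}$. Hence, on every path,

$$\Big\langle\mathbf 1_{A_\tau},\Big|\int vr\,dt\Big|\Big\rangle=\int\langle\chi v_t,\Pi r_t\rangle\,dt\le\Big(M\int e_t\,dt\Big)^{1/2}\big(\dim V\cdot\operatorname{tr}\Gamma^2\big)^{1/4}.$$

Now use (6), the bound $L\le M$ on $A_\tau$, and Hölder's inequality. With (7), (8), and (10) at level $j+1$, this gives

$$\mathbb E\Big[\mathbf 1\{\theta\in A_\tau\}\Big|\int v_\theta r_\theta\,dt\Big|\Big]\le M^2(2M^6/\Lambda)^{1/4}\le\epsilon.\tag{13}$$

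**Step 7: The factor $N$ takes few values after rounding.** Write $\log N=\varphi-\omega/2$, where $\varphi=\int v\,dB\in V$ and $\omega=\int v^2dt$. Put $d=\lfloor D\Lambda^j\rfloor$.

For some $\ell=O((D/\epsilon)^2\log m)$ there are $\xi_1,\dots,\xi_\ell\in V$ with

$$\omega\le\sum_l\xi_l^2\le(1+\epsilon/D)\,\omega.$$

This is the argument of [31]. Draw $\ell$ independent Gaussian vectors with covariance matrix $\int vv^{\top}dt$; they lie in $V$. Apply chi-squared concentration in each coordinate, take a union bound, and rescale.

Let $\psi=\varphi-\frac12\sum_l\xi_l^2$ and $\Theta=\epsilon\mathbb Z\cap[-2D,D]$. The *rounding* of $\psi$ is the vector $w$ with $w_i=\exp\max\{\zeta\in\Theta:\zeta\le\psi_i\}$, and $w_i=0$ if there is no such $\zeta$. It satisfies

$$0\le w\le\min(N,M),\qquad w_i\ge e^{-2\epsilon}N_i\ \text{ whenever }|\varphi_i|\le D\text{ and }\omega_i\le D.\tag{14}$$

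If $\dim V\le d$, then $V$ lies in a space of the form

$$\operatorname{span}\{\mathbf 1,h(\nu_1,y_1),\dots,h(\nu_d,y_d)\},\qquad y_1,\dots,y_d\in[-1,1].$$

Let $\mathcal W_j$ consist of $0$ and all roundings obtained from vectors $\varphi,\xi_1,\dots,\xi_\ell$ lying in one such space. *This set depends on neither $\pi$ nor $\sigma$.*

To count it, fix the labels, in at most $n^d$ ways. There remain $d+(d+1)(\ell+1)$ real parameters: the $y_s$ and the coefficients. The rounding is determined by the signs of the $m|\Theta|$ functions

$$(\psi_i-\zeta)\prod_{s\le d}\big(1+\beta_i(\nu_s)y_s\big)^2.$$

These are polynomials of degree at most $2d+2$ in the parameters. Both $d$ and $|\Theta|$ are at most $m$. Lemma 8 therefore gives

$$\log(2|\mathcal W_j|)\le d\log n+O(d\ell\log m)\le M^{O(1)}\Lambda^j(\log n+\log^2m)\le\Lambda^{j+1}M^{-20}.\tag{15}$$

The last inequality follows from $\log m=k\log\Lambda$ and (5), once $c'$ is large.

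When $\dim V\le d$, let $w$ be the first element of $\mathcal W_j$ satisfying (14). Otherwise let $w=0$. Then $w$ is $\mathcal F_\tau$-measurable.

**Step 8: Conclusion.** Consider the event

$$\mathcal E=\{\theta\in A_\tau,\ \ |\varphi_\theta|\le D,\ \ \omega_\theta\le D,\ \ \dim V\le d\}.$$

Since $(v,v)_t\le e_t$, we have $\mathbb E\int\mathbf 1\{\theta\in A_t\}v_\theta^2\,dt\le2K$. It follows that

$$\mathbb E[\omega_\theta;\,\theta\in A_\tau]\le2K,\qquad\mathbb E[|\varphi_\theta|;\,\theta\in A_\tau]\le\sqrt{2K}+2K\le4K.$$

Markov's inequality, (8) and (9) give $\mathbb P(\mathcal E^c)\le5\epsilon$.

On $\mathcal E$, apply $(1-z)^+\le(\log(1/z))^+$ together with (11)–(14). By (6),

$$\mathbb E\langle\mathbf 1,(L-wR)^+\rangle=\mathbb E\Big(1-\frac{w_\theta R_\theta}{L_\theta}\Big)^+\le5\epsilon+\big(2\epsilon+\sqrt2\,\epsilon+\epsilon^2+\epsilon\big)\le10\epsilon.$$

Next, fix any sign vector $\sigma$. Apply Lemma 7 to the set $\sigma\mathcal W_j$ and to $X=R-\mathbf 1$. Using (15), and (10) at level $j+1$,

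$$\mathbb E|\langle\sigma w,R-\mathbf 1\rangle|\le2M(2M^{-15})^{1/4}\le\epsilon.\tag{16}$$

Taking $\sigma=\mathbf 1$ and using $w\le N$, we get $\mathbb E\langle\mathbf 1,wR\rangle\le1+\epsilon$. Since $\langle\mathbf 1,L\rangle=1$,

$$\mathbb E\langle\mathbf 1,|L-wR|\rangle=2\,\mathbb E\langle\mathbf 1,(L-wR)^+\rangle+\mathbb E\langle\mathbf 1,wR-L\rangle\le21\epsilon.$$

Combining this with (16), for every $\sigma$ and every deterministic $\pi$,

$$\mathbb E|\langle\sigma,L\rangle|\le22\epsilon+\max_{j<k}\ \max_{w'\in\mathcal W_j}|\langle\sigma,w'\rangle|.$$

The right side does not depend on $\pi$. By the subgaussian maximal inequality, the mean over $\sigma$ of its last term is at most

$$\sum_{j<k}M\sqrt{2\log(2|\mathcal W_j|)/m}\ \le\ \sqrt2\,kM^{-9}\ \le\ \epsilon,$$

where we used (15) and $\Lambda^{j+1}\le m$. Thus (4) is at most $23\epsilon$. ∎

### A.4 Proof of Corollary 3

There are finitely many deterministic policies, so the minimax theorem gives $V(\mathcal U)=\sup_\mu V(\mu)$ over finitely supported priors. Choose $\mu$ within $\epsilon$ of this supremum. By Theorem 2, some sample of size $m^*$ satisfies $V(\mu_{m^*})\ge V(\mu)-\epsilon$. Let $\mathcal U'$ be its support. ∎

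### A.5 Proof of Lemma 4

A deterministic policy started at $(t,x)$ has a vector of costs-to-go in $[0,T]^m$. The attainable vectors are exactly those with coordinates

$$C_t(x,a)+\sum_{x'}Q_{i,t}(x'|x,a)\,f_{x',i},$$

where $a\in\mathcal A$ and each $f_{x'}$ is attainable at $(t+1,x')$.

Build these sets backward in time, adding one next state at a time. After each addition, keep one vector from each occupied cell of a grid of mesh $\epsilon/(T|\mathcal X|)$. Store with it the action and pointers to the continuations that produce it.

Each pruning adds at most one mesh to the error, and errors from later stages are averaged. The total error is therefore at most $\epsilon$. All sets have size $(n/\epsilon)^{O(m)}$, and all numbers have polynomial length. The pointers define policies on every history, and the current pointer is the only memory needed. ∎

### A.6 Proof of Theorem 5

Let $m=m^*(K,\epsilon/3,n)$. For fixed $K$ and $\epsilon$, we have $(n/\epsilon)^{O(m)}=\exp((\log n)^{O(K/\epsilon^2)})$.

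(1) Apply Lemma 4 to the sample with accuracy $\epsilon/3$, and let $\hat\pi$ minimize $J(\cdot,\mu_m)$ over $\Pi'$. Since $0\le Z\le1$,

$$J(\hat\pi,\mu)\le V(\mu)+\epsilon/3+2\max_\pi\|Q^\pi_{\mu_m}-Q^\pi_\mu\|_{\rm TV}.$$

Take expectations and use Theorem 2.

(2) By part (1), for each prior $\mu$ on $\mathcal U$ some $m$-tuple yields a policy $\pi\in\Pi_0$ with $J(\pi,\mu)\le V(\mu)+\epsilon\le V(\mathcal U)+\epsilon$. By the minimax theorem, the matrix game has value at most $V(\mathcal U)+\epsilon$.

There are at most $n^m$ tuples. Each matrix entry is computed by backward induction over the policy's pointers. The game is then a linear program of size $(n/\epsilon)^{O(m)}$.

(3) For fixed $\pi$, the expression defining CVaR is convex in $z$ and linear in $\mu$. So the objective in (3) equals

$$\min_{z\in[0,1]}\ \max_{Q\in\mathcal U}\ \{z+\alpha^{-1}\mathbb E_{Q^\pi}(Z-z)^+\}.$$

Round the stage costs down to multiples of $\epsilon/(3T)$. This changes CVaR by at most $\epsilon/3$. Restricting $z$ to a grid of mesh $\epsilon/3$ costs at most another $\epsilon/3$, by rounding $z$ upward.

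As in [19], add the running rounded cost, capped at $1$, to the state. It is a function of the trajectory, so Assumption 1 is preserved. For each grid point, solve the robust problem with terminal cost $(Z-z)^+$ to accuracy $\alpha\epsilon/3$, using part (2). Return the best solution. ∎

### A.7 Proof of Theorem 6

**The nominal model.** Take a complete $r$-ary tree of depth $k$ and an integer $q\ge1$. The process visits the nodes in postorder and gives each a label in $\{0,1\}^q$.

- At a leaf, the controller chooses a bit, and the label is $q$ copies of it.
- At an internal node, the label is uniform.
- After the root, a fair coin decides whether the total cost is $0$ or $1$.

The state stores the labels of the visited nodes whose parents are not yet visited. There are at most $kr$ of them. So a model on this state space has a description of length $2^{O(qkr)}$. The controller's choices form a Boolean *assignment* to the $r^k$ leaves.

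**The perturbed models.** A *constraint* is a Boolean predicate of $q$ leaves $i_1,\dots,i_q$. A *key* is an array of bits $b_{l,j}$, with $1\le l\le q$ and $0\le j<k$. Each constraint and key define a model, as follows.

At the depth-$j$ ancestor of $i_l$, bit $l$ of the label equals bit $l$ of the child leading to $i_l$, plus $b_{l,j}$ modulo $2$. All other bits of internal labels remain uniform. Thus bit $l$ of the root, plus $\sum_jb_{l,j}$, is the value assigned to $i_l$. The last transition decodes these $q$ values from the root, and gives cost $1$ exactly when the constraint is violated.

This model is Markov. It replaces $qk+1$ fair bits by deterministic ones, so it is within budget $2^{qk+1}$.

**Proof of (1).** Take $q=1$ and the zero key. For an assignment $f$, let $\mu_f$ choose a uniform leaf $i$ and the constraint "leaf $i$ is assigned $f(i)$". Playing $f$ shows that $V(\mu_f)=0$.

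Choose $f$ uniformly, and suppose the procedure sees at most $r^k/4$ samples. With probability at least $3/4$, the leaf $i$ of a fresh model is not among them. In that case $f(i)$ is uniform and independent of the samples and of everything before the last transition. The expected cost is therefore at least $3/8$, and the same bound holds for some fixed $f$.

Since $\log n=O(kr)$, we have $r^k/4\ge c_\eta(\log n)^k$.

**Proof of (2).** We use the PCP theorem [28] in the following form. There are constants $q,c_0$ and a polynomial-time map from 3-CNF formulas with $s$ clauses to lists of at most $s^{c_0}$ constraints, each on $q$ of at most $s^{c_0}$ Boolean variables. If the formula is satisfiable, some assignment satisfies every constraint. Otherwise every assignment violates at least $2/3$ of them.

Put $k=\lfloor(\log_2\eta-1)/q\rfloor$, with $\eta$ large enough that $k\ge2c_0$, and put $r=\lceil s^{c_0/k}\rceil$. Identify the variables with leaves. Let $\mathcal U\subset\Delta_\eta$ contain one model for each listed constraint and each key, and let $\mu$ be uniform on this list. For fixed $\eta$, the instance has $\log n=O(s^{c_0/k})$ and is built in time $\exp(O(\sqrt s))$.

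If the formula is satisfiable, playing a satisfying assignment gives $V(\mathcal U)=V(\mu)=0$.

Suppose it is not. Condition on the constraint and average over the key. Each key bit is used once before the last transition, so every bit of every internal label is uniform given the past. Hence, under any policy, the history before the last transition has its nominal law, whatever the constraint. The assignment is therefore independent of the constraint, and

$$V(\mathcal U)\ge V(\mu)\ge2/3.$$

An approximation within $1/4$ separates the two cases. An algorithm running in time $\exp((\log n)^{k/(2c_0)})$ would thus decide satisfiability in time $\exp(O(\sqrt s))$. The Exponential Time Hypothesis excludes time $2^{o(s)}$ [32]. Since $k/(2c_0)=\Omega(\log\eta)$, the claim follows. ∎
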